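# A short proof of Hausdorff Hölder stability for convex quadratic programs with a probabilistic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic function is minimized over a polyhedron under one joint probabilistic constraint with linear left-hand side and an $r$-concave distribution, $r<0$. Henrion and Römisch showed that the localized solution set is Hausdorff Hölder continuous with rate $1/2$ at this distribution, with respect to the Kolmogorov distance. They assume a nonempty bounded solution set containing no minimizer of the objective over the polyhedron, a Slater point, and local strong convexity of the $r$-th power of the distribution function. Their theorem is derived here from a midpoint argument and an exchange argument. The proof needs no metric regularity, multipliers, estimates of optimal values or results from parametric programming. Under the same assumptions it covers global solution sets, and the two arguments also yield quadratic growth of the objective.

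**Keywords:** stochastic programming, probabilistic constraints, quantitative stability, Hausdorff distance, quadratic growth

**AMS subject classifications:** 90C15, 90C31

## 1 Introduction

If a supply $Ax$ has to be fixed before a random demand $\xi$ is observed, it is natural to require that $Ax\ge\xi$ hold with a prescribed probability. This leads to the program

$$\mathbf P(\mu)\qquad \min\{g(x)\mid x\in C,\ F_\mu(Ax)\ge p\},$$

in which $F_\mu$ is the distribution function of the law $\mu$ of $\xi$. Throughout, $g:\mathbb R^m\to\mathbb R$ is convex quadratic, $C\subseteq\mathbb R^m$ is a convex polyhedron, $A$ is an $(s,m)$-matrix, $p\in(0,1)$, and $\mu$ is $r$-concave for some $r\in(-\infty,0)$. In practice $\mu$ is replaced by an estimate $\nu$, and one wants to know how far the solutions move. The estimate may be discrete, so $\mathbf P(\nu)$ need not be convex, and neither program need have a unique solution.

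The main stability theorem of Henrion and Römisch [4, Theorem 4.3] answers this question. Under conditions *(i)–(iv)* of Section 2, the localized solution sets differ by $O(\|F_\mu-F_\nu\|_\infty^{1/2})$ in the Hausdorff distance. Their proof has five steps. The Robinson–Ursescu theorem gives metric regularity of the constraint. A general perturbation theorem from [13] then gives persistence of solutions and a Lipschitz estimate for optimal values. The program is reduced to one for a marginal function of $y=Ax$. A Kuhn–Tucker multiplier provides quadratic growth in the reduced program. Finally, a theorem of Klatte and Thiere [7] on parametric quadratic programs leads back from $y$ to $x$. The result was extended to weaker hypotheses in [5]. A similar reduction appears in [14] and, recently, for regularized problems in [15].

The purpose of this paper is to replace these five steps by two elementary observations, proved in Section 2. From [4] we keep the idea of controlling $Ax$ first.

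The first observation concerns a feasible point of $\mathbf P(\nu)$ whose image under $A$ is far from that of a solution of $\mathbf P(\mu)$. Between the two there is a point at which both probabilistic constraints are slack. It is worse than the solution of $\mathbf P(\mu)$, so by convexity it is better than the given point. Midpoint arguments of this kind are classical for uniformly convex sets (cf. [8]).

The second observation is that two points of $C$ can exchange their images under $A$ without increasing the sum of their costs. Each moves by at most a constant times the distance between the images. This is the sign-cone technique of Cook, Gerards, Schrijver and Tardos [2], which was carried over to separable quadratic and convex objectives in [3] and [6].

Our contribution is to show that these two observations suffice. In Section 3 they give existence of perturbed solutions and both halves of the Hausdorff estimate. The proof quotes only two textbook facts: a finite convex function on an open convex set is continuous, and a polyhedral cone is finitely generated [12, Theorems 10.1 and 19.1]. Section 4 is not needed for the main theorem. There we remove condition *(ii)* and recover the quadratic growth result [4, Theorem 4.2].

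## 2 Two elementary lemmas

Let $\mathcal P(\mathbb R^s)$ be the set of Borel probability measures on $\mathbb R^s$, with the Kolmogorov distance $\alpha(\mu,\nu)=\|F_\mu-F_\nu\|_\infty$. For $\nu\in\mathcal P(\mathbb R^s)$ and $V\subseteq\mathbb R^m$ put

$$\begin{aligned}
M(\nu)&=\{x\in C\mid F_\nu(Ax)\ge p\},\\
\Psi(\nu)&=\operatorname{argmin}\{g(x)\mid x\in M(\nu)\},\\
\Psi_V(\nu)&=\operatorname{argmin}\{g(x)\mid x\in M(\nu)\cap\operatorname{cl}V\}.
\end{aligned}$$

The set $M(\nu)$ is closed, because distribution functions are upper semicontinuous. We write $\|\cdot\|$ for the Euclidean norm, $B_\rho(x)$ for the closed ball and $d_H$ for the Hausdorff distance.

Applied to orthants, the $r$-concavity of $\mu$ says that

$$f=F_\mu^r:\mathbb R^s\to(0,\infty]$$

is convex, where $0^r=\infty$. The probabilistic constraint of $\mathbf P(\mu)$ reads $f(Ax)\le p^r$. The conditions imposed in [4] are the following.

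*(i)* $\Psi(\mu)$ is nonempty and bounded.

*(ii)* No point of $\Psi(\mu)$ minimizes $g$ over $C$.

*(iii)* $F_\mu(A\bar x)>p$ for some $\bar x\in C$.

*(iv)* $f$ is strongly convex on an open convex set $U\supseteq A(\Psi(\mu))$.

By *(iv)*, $f$ is finite on $U$ (see also Remark 3.2), hence continuous there, and for some $\kappa>0$

$$f\Big(\frac{y+y'}2\Big)\le\frac{f(y)+f(y')}2-\kappa\|y-y'\|^2\qquad\forall y,y'\in U.\tag{1}$$

We fix $x_*\in\Psi(\mu)$, put $y_*=Ax_*$, and choose $\rho>0$ with $B_\rho(y_*)\subseteq U$.

On $[p/2,\infty)$ the function $t\mapsto t^r$ is decreasing and has Lipschitz constant $K=|r|(p/2)^{r-1}$. Hence, whenever $\alpha(\mu,\nu)\le\varepsilon\le p/2$,

$$F_\nu(y)\ge p\ \Longrightarrow\ F_\mu(y)\ge p-\varepsilon\ \Longrightarrow\ f(y)\le p^r+K\varepsilon,\tag{2}$$

$$f(y)<p^r-K\varepsilon\ \Longrightarrow\ F_\mu(y)>p+\varepsilon\ \Longrightarrow\ F_\nu(y)>p.\tag{3}$$

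### 2.1 A midpoint argument

**Lemma 2.1** *Assume $\Psi(\mu)\ne\emptyset$, (ii) and (iv). Let $0<\varepsilon\le\min\{p/2,\kappa\rho^2/(2K)\}$ and $\alpha(\mu,\nu)\le\varepsilon$, and put $R=(2K\varepsilon/\kappa)^{1/2}$. Then for each $x\in M(\nu)$ with $\|Ax-y_*\|>R$ there is a $z\in M(\nu)$ with $\|Az-y_*\|\le R$ and $g(z)<g(x)$.*

**Proof:**
Let $x_1$ be the point of the segment $[x_*,x]$ with $\|Ax_1-y_*\|=R$, and put $z=(x_*+x_1)/2\in C$. Then $\|Az-y_*\|=R/2$. We have $f(y_*)\le p^r$, so (2) and convexity give $f(Ax_1)\le p^r+K\varepsilon$. Since $R\le\rho$, we may apply (1):

$$f(Az)\le p^r+K\varepsilon/2-\kappa R^2<p^r-K\varepsilon.$$

By (3), $z\in M(\nu)$. By continuity of $f$ at $Az$, the set $M(\mu)$ contains all points of $C$ near $z$.

If $g(z)\le g(x_*)$, then $z$ would belong to $\Psi(\mu)$ and be a local, hence global, minimizer of $g$ over $C$. This contradicts *(ii)*. Thus $g(x_*)<g(z)$. As $z$ lies strictly between $x_*$ and $x$, convexity of $g$ yields $g(z)<g(x)$. □

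Taking $\nu=\mu$ and letting $\varepsilon\downarrow0$, we obtain under the same assumptions

$$A(\Psi(\mu))=\{y_*\}.\tag{4}$$

### 2.2 An exchange argument

Write $C=\{x\mid Dx\le e\}$ and $g(x)=\|Qx\|^2+\langle b,x\rangle+\beta$, with matrices $D$ and $Q$.

**Lemma 2.2** *For each $(k,m)$-matrix $T$ there is a constant $H_T>0$, depending only on $T$, $D$ and $Q$, with the following property. For all $x,x'\in C$ there is a $u\in\mathbb R^m$ such that $x+u\in C$, $x'-u\in C$ and*

$$Tu=T(x'-x),\qquad\|u\|\le H_T\|T(x'-x)\|,\qquad g(x+u)+g(x'-u)\le g(x)+g(x').$$

**Proof:**
Let $\ell_1,\dots,\ell_n$ be the linear forms given by the rows of $T$, $D$ and $Q$. The polyhedral cones

$$\{v\mid\sigma_i\ell_i(v)\ge0,\ i=1,\dots,n\},\qquad\sigma\in\{-1,1\}^n,$$

cover $\mathbb R^m$. Fix a finite set of generators for each of them. Choose $H>0$ such that $\|v\|\le H\|Tv\|_1$ for each of the finitely many generators $v$ with $Tv\ne0$.

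Write $x'-x=\sum_jt_jv_j$, where $t_j\ge0$ and the $v_j$ are the generators of one cone. Let $u$ be the sum of the terms with $Tv_j\ne0$, and let $w$ be the sum of the others. Then $Tu=T(x'-x)$. The vectors $Tv_j$ lie in a common orthant, on which $\|\cdot\|_1$ is additive. Therefore

$$\|u\|\le H\sum_jt_j\|Tv_j\|_1=H\|T(x'-x)\|_1,$$

and we may take $H_T=H\sqrt k$.

Since $u$ and $w$ lie in the same cone, $\ell_i(u)\ell_i(w)\ge0$ for all $i$. So each component of $D(x+u)$ and of $D(x+w)$ lies between the corresponding components of $Dx$ and $Dx'$. Hence $x+u$ and $x+w=x'-u$ belong to $C$. The same sign property gives

$$g(x)+g(x+u+w)-g(x+u)-g(x+w)=2\langle Qu,Qw\rangle\ge0.\qquad\square$$

## 3 Hausdorff Hölder stability

We now combine the two lemmas. The last assertion of the following theorem contains [4, Theorem 4.3].

**Theorem 3.1** *Assume $\Psi(\mu)\ne\emptyset$ and (ii)–(iv), and put*

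$$L=H_A(2K/\kappa)^{1/2},\qquad\delta=\min\{p/2,\ \kappa\rho^2/(2K),\ F_\mu(A\bar x)-p\}.$$

*Then for every $\nu\in\mathcal P(\mathbb R^s)$ with $\|F_\mu-F_\nu\|_\infty<\delta$ the set $\Psi(\nu)$ is nonempty and*

$$d_H(\Psi(\mu),\Psi(\nu))\le L\|F_\mu-F_\nu\|_\infty^{1/2}.\tag{5}$$

*If (i) holds and $V$ is any neighbourhood of $\Psi(\mu)$, then, after decreasing $\delta$, the same is true with $\Psi_V(\nu)$ in place of $\Psi(\nu)$.*

**Proof:**
We may assume $0<\varepsilon:=\alpha(\mu,\nu)<\delta$. Then $\bar x\in M(\nu)$, so $M(\nu)\neq\emptyset$. With $R$ from Lemma 2.1, put

$$N=\{x'\in M(\nu)\mid\|Ax'-y_*\|\le R\}.$$

Let $x\in\Psi(\mu)$ and $x'\in N$, and apply Lemma 2.2 with $T=A$. We have $A(x+u)=Ax'$ and, by (4), $A(x'-u)=Ax=y_*$. Consequently $\|u\|\le H_AR=L\varepsilon^{1/2}$ and

$$x+u\in M(\nu),\qquad x'-u\in M(\mu),\qquad g(x+u)+g(x'-u)\le g(x)+g(x').\tag{6}$$

First fix $x\in\Psi(\mu)$. Its optimality gives $g(x'-u)\ge g(x)$, so (6) yields $g(x+u)\le g(x')$. Thus each point of $N$, and by Lemma 2.1 each point of $M(\nu)$, can be replaced by a point of the compact set $M(\nu)\cap B_{L\varepsilon^{1/2}}(x)$ without increasing $g$. This set is therefore nonempty, and a minimizer of $g$ over it belongs to $\Psi(\nu)$. Hence $\Psi(\nu)\ne\emptyset$ and $\operatorname{dist}(x,\Psi(\nu))\le L\varepsilon^{1/2}$.

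Conversely, let $x'\in\Psi(\nu)$ and take $x=x_*$. By Lemma 2.1, $x'\in N$. Its optimality gives $g(x+u)\ge g(x')$, so (6) yields $g(x'-u)\le g(x)$. Hence $x'-u\in\Psi(\mu)$ and $\operatorname{dist}(x',\Psi(\mu))\le L\varepsilon^{1/2}$. This proves (5).

Under *(i)* the set $\Psi(\mu)$ is compact. For small $\varepsilon$, (5) then implies $\emptyset\ne\Psi(\nu)\subseteq V$, and so $\Psi_V(\nu)=\Psi(\nu)$. □

The proof shows the role of each assumption. Boundedness of $\Psi(\mu)$ serves only to pass to $\Psi_V$. The Slater point serves only to keep $\mathbf P(\nu)$ feasible, and it does not enter $L$. Condition *(ii)* is used once, to exclude a solution of $\mathbf P(\mu)$ at which the probabilistic constraint is slack.

**Remark 3.2** As usual, strong convexity in *(iv)* is understood to include finiteness. Admitting the value $\infty$ would not make the theorem more general. Suppose that $F_\mu$ vanishes at points arbitrarily close to some $y\in A(\Psi(\mu))$. Then $\mu(y+\operatorname{int}\mathbb R^s_-)=0<F_\mu(y)$, so $\mu$ charges a hyperplane $\{z\mid z_i=y_i\}$. An $r$-concave measure has a density on the affine hull of its support [1], so $\mu$ is carried by this hyperplane. Then $f$ is finite and constant on the ray from $y$ in the positive $i$-th coordinate direction, contrary to (1). Hence $U$ may always be replaced by $U\cap\operatorname{int}\{f<\infty\}$.

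The rate $1/2$ cannot be improved (cf. [5]). For completeness we give a short example.

**Example 3.3** Let $m=s=2$, $A=I$, $C=[0,1]^2$, $g(x)=x_1+x_2$ and $p=1/4$. Let $\mu$ be uniform on $C$, which is $r$-concave for every $r<0$. Then $\Psi(\mu)=\{(1/2,1/2)\}$. Near this point $f(y)=(y_1y_2)^r$ has a positive definite Hessian, and *(i)–(iv)* hold.

For $\varepsilon\in(0,1)$ put $w=\frac12(1+\sqrt\varepsilon,1-\sqrt\varepsilon)$ and $\nu=(1-\varepsilon)\mu+\varepsilon\delta_w$, where $\delta_w$ is the unit mass at $w$. Then $\alpha(\mu,\nu)\le\varepsilon$, $g(w)=1$ and $F_\nu(w)=(1-\varepsilon)^2/4+\varepsilon\ge1/4$. Every other $x\in C$ with $g(x)\le1$ has $F_\nu(x)=(1-\varepsilon)x_1x_2<1/4$. Hence $\Psi(\nu)=\{w\}$ and $d_H(\Psi(\mu),\Psi(\nu))=(\varepsilon/2)^{1/2}$.

## 4 Nonbinding constraints and quadratic growth

For bounded solution sets, condition *(ii)* can be dropped. We claim no novelty for this fact (see [5]). The additional case only requires moving towards a Slater point, a device familiar from [11].

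**Proposition 4.1** *Under (i), (iii) and (iv), the conclusions of Theorem 3.1 hold with some constants $L,\delta>0$.*

**Proof:**
If $F_\mu(Az)=p$ for all $z\in\Psi(\mu)$, then the midpoint in Lemma 2.1 cannot belong to $\Psi(\mu)$. This is all that *(ii)* was needed for, so the preceding proofs apply.

Otherwise, choose $z\in\Psi(\mu)$ with $a=p^r-f(Az)>0$. As in Lemma 2.1, $z$ belongs to the convex set $S=\operatorname{argmin}\{g(x)\mid x\in C\}$. Let $0<\varepsilon=\alpha(\mu,\nu)\le\min\{p/2,a/(4K)\}$. By (3), $z\in M(\nu)$. Hence

$$\Psi(\mu)=S\cap M(\mu),\qquad\Psi(\nu)=S\cap M(\nu)\ne\emptyset.$$

For $x$ in either set, put $x_\theta=(1-\theta)x+\theta z\in S$ with $\theta=2K\varepsilon/a\le1/2$. By (2) and convexity,

$$f(Ax_\theta)\le p^r+(1-\theta)K\varepsilon-\theta a<p^r-K\varepsilon.$$

So $x_\theta$ lies in both solution sets, by (3). Moreover,

$$\|x-x_\theta\|=\frac\theta{1-\theta}\|x_\theta-z\|\le\frac{4K\varepsilon}a\operatorname{diam}\Psi(\mu).$$

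Since $\varepsilon\le\varepsilon^{1/2}$, this gives (5). The assertion on $\Psi_V$ follows as before. □

In [4], stability is obtained by way of a growth analysis of the objective. We did not need this, but the growth condition of [4, Theorem 4.2] follows from the same tools. The choice of $T$ below, which includes the linear part of $g$, is standard in the theory of error bounds (see e.g. [9], [10]).

**Theorem 4.2** *Assume (i), (ii) and (iv), and let $V$ be a bounded open set with $\Psi(\mu)\subseteq V\subseteq A^{-1}(U)$. Then there is a $c>0$ such that*

$$g(x)\ge g(x_*)+c\operatorname{dist}(x,\Psi(\mu))^2\qquad\forall x\in M(\mu)\cap V.$$

**Proof:**
By *(ii)* there is a $z\in C$ with $g(z)<g(x_*)$. Moving $z$ towards $x_*$, we may assume $Az\in U$. As $z\notin M(\mu)$, the numbers $a=f(Az)-p^r$ and $\gamma=g(x_*)-g(z)$ are positive and finite.

Let $x\in M(\mu)\cap V$, and put $d=x-x_*$, $\Delta=g(x)-g(x_*)$ and $x_0=x_*+d/2$. By (1) and the parallelogram identity,

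$$f(Ax_0)\le p^r-\kappa\|Ad\|^2,\qquad g(x_0)=g(x_*)+\Delta/2-\|Qd\|^2/4.$$

With $\tau=\kappa\|Ad\|^2/a$, convexity of $f$ shows that $(x_0+\tau z)/(1+\tau)\in M(\mu)$. Therefore $(1+\tau)g(x_*)\le g(x_0)+\tau g(z)$, that is,

$$\frac14\|Qd\|^2+\frac{\kappa\gamma}a\|Ad\|^2\le\frac\Delta2.\tag{7}$$

Put $q=\nabla g(x_*)$. From $\Delta=\langle q,d\rangle+\|Qd\|^2$ and (7) we get $|\langle q,d\rangle|\le\Delta$. Let $T$ consist of the rows of $A$, the rows of $Q$ and the row $q^\top$. Since $g$ is bounded on $V$, we have $\|Td\|^2\le c_1\Delta$ with some $c_1>0$ independent of $x$.

Apply Lemma 2.2 to $T$ and the pair $x_*,x$. It gives a point $x-u\in C$ with $T(x-u)=Tx_*$ and $\|u\|\le H_T\|Td\|$. Then $A(x-u)=y_*$, and expansion of $g$ at $x_*$ shows $g(x-u)=g(x_*)$. Hence $x-u\in\Psi(\mu)$ and

$$\operatorname{dist}(x,\Psi(\mu))^2\le\|u\|^2\le H_T^2c_1\Delta.\qquad\square$$
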